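\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumerate}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\poly{\mathrm{poly}}

\title{Optimal sample complexity for sphere center finding\\ in quantum polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Li showed that the center of a sphere in $\F_p^n$ can be found from $O(\log p)$ quantum samples, whereas $\Omega(n)$ classical samples are necessary. We determine both sample complexities up to an additive constant, over every finite field of odd order $q$ and at every error level. For a fixed error of at most $1/4$ and large $q$, they are exactly $2$ and $n+1$. We also show that the optimal measurement on any number $k\ge2$ of quantum samples can be carried out in time polynomial in $n$, $k$ and $\log q$. This includes even dimensions, where the known way to implement the earlier quantum walk requires the evaluation of Kloosterman sums.
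\end{abstract}

\section{Introduction}

A sample given in superposition can reveal much more than a random sample. Learning parities is the standard algebraic example~\cite{AdW}, and locating the center of a symmetric object is a geometric one, studied both in real space~\cite{Liu} and over finite fields~\cite{CSV,LL}. This article determines how large the advantage is for spheres over finite fields.

Let $q$ be an odd prime power, let $n\ge2$, and put $N=q^n$. For $x\in\F_q^n$ write $l(x)=\sum_j x_j^2$. Fix a radius $r\in\F_q\setminus\{0\}$, and let $S=\{x: l(x)=r\}$ and $s=|S|$.

\begin{Problem}\label{prob}
Given $r$ and samples from the sphere $S+t$, determine $t\in\F_q^n$.
\end{Problem}

A classical sample is a uniformly random point of $S+t$. A quantum sample is a copy of $\ket{S+t}=s^{-1/2}\sum_{x\in S+t}\ket{x}$. Let $C_k$ and $P_k$ be the best worst-case success probabilities achievable with $k$ classical and $k$ quantum samples, respectively, with unlimited computation.

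For prime $q$, Li and Li~\cite{LL} proved that $O(\log q)$ quantum samples suffice for bounded error and that $\Omega(n)$ classical samples are necessary. Their classical estimate is $C_k\le q^{2k-n}$ for $k<n/2$. Their algorithm, for which no running time is given, uses a quantum walk of Childs, Schulman and Vazirani~\cite{CSV}. That walk is implemented efficiently in~\cite{CSV} only in odd dimension. In even dimension its eigenvalues are Kloosterman sums, for which no polynomial-time approximation algorithm is known to us (see~\cite{Bruin}).

Our first theorem removes the factor $\log q$, achieves polynomial time, and locates the classical threshold. All implied constants in this article are absolute.

\begin{Theorem}\label{thm:main}
\begin{enumerate}[(a)]
\item A quantum algorithm solves Problem~\ref{prob} from two samples in time $\poly(n,\log q)$. Its error is $O(q^{-2})$, which is optimal for two samples, and is below $1/3$ for all but finitely many pairs $(q,n)$.
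\item For odd $n$, $P_1\le 1/2+o(1)$ as $N\to\infty$. For even $n$, $P_1\to 64/(9\pi^2)=0.7205\ldots$ as $q\to\infty$, uniformly in $n$.
\item Classically, $C_n\le 1/2+O(1/q)$ and $C_{n+1}=1-O(1/q)$.
\end{enumerate}
Hence, for every fixed error $0<\varepsilon\le1/4$, all $q\ge q_0(\varepsilon)$ and all $n\ge2$, the quantum sample complexity is exactly $2$ and the classical one is exactly $n+1$.
\end{Theorem}

The second theorem has no restriction on $q$ or $n$. Define the overlaps
\[
c(d)=\frac{|S\cap(S+d)|}{s},\qquad \kappa=\max_{d\ne0}c(d).
\]
We will see that $\kappa=(1+O(3^{-n/2}))/q$.

\begin{Theorem}\label{thm:eps}
Let $0<\varepsilon\le1/3$ and $L=\log(1/\varepsilon)/\log(1/\kappa)$. The number of samples necessary and sufficient to solve Problem~\ref{prob} with error at most $\varepsilon$ is
\[
\min\Big\{L,\frac{n+L}{2}\Big\}+O(1)\quad\text{quantumly},\qquad n+L+O(1)\quad\text{classically}.
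\]
The quantum bound is attained in time $\poly(n,\log q,\log(1/\varepsilon))$.
\end{Theorem}

For comparison, repeating the algorithm of~\cite{LL} takes $O(\log q\cdot\log(1/\varepsilon))$ samples, while $L=\Theta(\log(1/\varepsilon)/\log q)$. Appendix~\ref{app:radius} shows further that, for $n\ge3$, two samples give error $O(1/q)$ in polynomial time even when $r$ is unknown. All our separations concern the number of samples, not the running time.

We replace the quantum walk by the pretty good measurement. Its optimality for an orbit of pure states under an abelian group is due to Eldar and Forney~\cite{EF}. Childs, Kothari, Ozols and Roetteler~\cite{CKOR} used it to find the shift of a random Boolean function with two queries, without a time bound, and our formula for $P_k$ is the analogue of theirs. Implementing such a measurement by preparing superpositions over solution sets goes back to Bacon, Childs and van Dam~\cite{BCvD}. Implementing it by singular value transformation is due to~\cite{GLMQW,QR}.

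The main new step is a block encoding that makes these methods efficient for spheres. With two samples, the Kloosterman sums need not be evaluated. It is enough to prepare a state whose amplitudes are all these sums, and such states can be prepared efficiently, as Bruin showed~\cite{Bruin}.

\section{Classical lower bound}

The classical parts of both theorems follow from the next statement.

\begin{Theorem}\label{thm:cl}
We have $C_k=O(q^{k-n})$ for $k\le n$, and $C_n\le1/2+O(1/q)$. For $k\ge n$,
\[
\Omega(q^{n-4}\kappa^k)\le 1-C_k\le N\kappa^k .
\]
\end{Theorem}

The proof has three steps.
\begin{enumerate}
\item We record some point counts, which are also used in Section~\ref{sec:q}.
\item We express $C_k$ through the number of centers consistent with the samples.
\item We produce a second consistent center, by a reflection or by a second moment argument.
\end{enumerate}

\subsection{Sizes of spheres and their intersections}

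Put $\alpha=s/N$, $\theta=q^{\lfloor(n-1)/2\rfloor}$ and $T_a=\{x\ne0: l(x)=a\}$. Let $\beta_k$ be the mean of $c(d)^k$ over $d\neq0$. Let $e(z)=\exp(2\pi i\,\mathrm{Tr}(z)/p)$, where $p$ is the characteristic, and let $\chi$ be the quadratic character of $\F_q$. The following estimates are derived from standard formulas in Appendix~\ref{app:count}.

\begin{Lemma}\label{lem:count}
\begin{enumerate}[(i)]
\item For every $r\neq0$, $|s-q^{n-1}|\le\theta$. Every nonempty $T_a$ has between $\frac23q^{n-1}$ and $2q^{n-1}$ elements.
\item The function $c$ is constant on each $T_a$ and computable in polynomial time. For $d\ne0$, $|s\,c(d)-q^{n-2}|\le\theta$.
\item We have $\kappa\le1/2$. Each of $q\alpha$, $q\beta_1$, $q\kappa$ lies in $[1/3,3]$ and equals $1+O(3^{-n/2})$. In particular, $\alpha^k$, $\beta_1^k$ and $\kappa^k$ are $\Theta(q^{-k})$ for $k\le n+1$.
\item For $\xi\neq0$, $\big|\sum_{x\in S}e(\xi\cdot x)\big|\le2q^{(n-1)/2}$.
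\end{enumerate}
\end{Lemma}

\subsection{Counting consistent centers}

For a tuple $x=(x_1,\dots,x_k)$, let $m(x)$ be the number of $d$ such that $S+d$ contains every $x_i$. Under the uniform prior on $t$, the posterior is uniform on these centers, so no algorithm has average success probability above $\E[1/m]$. Guessing a uniformly random consistent center attains this value for every $t$, by translation invariance. Thus
\begin{equation}\label{eq:Ck}
C_k=\E[1/m(x)],\qquad x\text{ uniform in }S^k.
\end{equation}
Averaging over $t$ gives
\[
C_k=\frac{|\{x:m(x)\ge1\}|}{Ns^k}\le\frac{\alpha^{-k}}{N},
\]
which is $O(q^{k-n})$ for $k\le n$. Eq.~\eqref{eq:Ck} and a union bound also give
\begin{equation}\label{eq:m2}
\tfrac12\Pr[m\ge2]\le1-C_k\le\Pr[m\ge2]\le N\kappa^k .
\end{equation}

\subsection{Finishing the proof of Theorem~\ref{thm:cl}}

First take $k=n$. On a linear subspace of dimension $j\ge1$, the polynomial $l-r$ is nonzero and so has at most $2q^{j-1}$ zeros. Hence $x_1,\dots,x_n$ are linearly dependent with probability at most $\sum_{j=1}^{n-1}2q^{j-1}/s=O(1/q)$. If they are independent, there is a $w$ with $w\cdot x_i=1$ for all $i$. If $l(w)\ne0$, then $d=2w/l(w)$ satisfies $l(x_i-d)=r$ for all $i$, so $m\ge2$.

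It remains to exclude $w\in T_0$. For such a $w$, the hyperplane $w\cdot x=1$ is a union of $q^{n-2}$ lines parallel to $w$. Each line meets $S$ exactly once, since $l(x+yw)=l(x)+2y$. So the probability that some $w\in T_0$ satisfies all $n$ equations is at most $2q^{n-1}(q^{n-2}/s)^n=O(1/q)$. By Eq.~\eqref{eq:m2}, $C_n\le1/2+O(1/q)$.

Now take any $k\ge n$. If $n\le4$, a single $d$ with $c(d)=\kappa$ gives $\Pr[m\ge2]\ge\kappa^k$, which suffices. Let $n\ge5$. The value $\kappa$ is attained on a whole set $T_a$, and hence on a set $\mathcal D$ of at least $\frac23q^{n-2}$ pairwise linearly independent vectors. Let $\tau\le\kappa$ be the maximum of $|S\cap(S+d)\cap(S+d')|/s$ over distinct $d,d'\in\mathcal D$.

This intersection is cut out of $S$ by the independent equations $2d\cdot x=l(d)$ and $2d'\cdot x=l(d')$. Expanding their indicator in characters and using Lemma~\ref{lem:count}(iv), we get
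\[
\tau\le q^{-2}+2q^{(n-1)/2}/s\le q^{-2}\big(1+3q^{(5-n)/2}\big).
\]
Therefore $(\tau/\kappa)^k\le(\tau/\kappa)^n=O(1/N)$. If $Z$ counts the consistent centers in $\mathcal D$, then
\[
\Pr[m\ge2]\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{|\mathcal D|\kappa^k}{1+|\mathcal D|(\tau/\kappa)^k}=\Omega(q^{n-2}\kappa^k).
\]
Together with Eq.~\eqref{eq:m2}, this proves Theorem~\ref{thm:cl}. \qed

\section{Quantum algorithm}\label{sec:q}

The Fourier transform $\mathcal F\ket{x}=N^{-1/2}\sum_\xi e(\xi\cdot x)\ket{\xi}$ moves the center into the phases:
\[
\mathcal F\ket{S+t}=\sum_\xi e(\xi\cdot t)\varphi(\xi)\ket{\xi},\qquad \varphi(\xi)=\frac1{\sqrt{sN}}\sum_{x\in S}e(\xi\cdot x).
\]
The function $\varphi$ is real and even because $S=-S$, and $\varphi(0)^2=\alpha$. For $k$ samples, the phase depends only on the sum of the $k$ frequencies. We therefore define
\[
M_k\ket{\xi}=\sqrt N\sum_{\xi_1+\dots+\xi_k=\xi}\varphi(\xi_1)\cdots\varphi(\xi_k)\ket{\xi_1,\dots,\xi_k}.
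\]
The columns of $M_k$ are orthogonal. Since $N\varphi(\xi)^2=\sum_dc(d)e(\xi\cdot d)$, their squared norms are
\begin{equation}\label{eq:gamma}
\gamma_k(\xi)=N(\varphi^2)^{*k}(\xi)=\sum_dc(d)^ke(\xi\cdot d),
\end{equation}
where $*$ denotes convolution. Let $W_k$ be $M_k$ with its nonzero columns normalized. The algorithm is as follows.
\begin{enumerate}
\item Apply $\mathcal F$ to each of the $k$ samples.
\item Apply $W_k^\dagger$.
\item Apply $\mathcal F^\dagger$, measure, and output the result.
\end{enumerate}

\begin{Theorem}\label{thm:impl}
For every $k\ge2$ and $0<\delta<1$, this algorithm can be implemented in time $\poly(n,k,\log q,\log(1/\delta))$ with success probability at least $P_k-\delta$.
\end{Theorem}

\subsection{The optimal success probability}

From now on, $\E$ denotes the average over $\xi\in\F_q^n$. Note that $\E\gamma_k=1$. The next lemma is known~\cite{EF,CKOR}, and we include its short proof.

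\begin{Lemma}\label{lem:pgm}
The exact algorithm is optimal, and $P_k=(\E\sqrt{\gamma_k})^2$.
\end{Lemma}
\begin{proof}
Put $A=\E\sqrt{\gamma_k}$. After step 1 the state is
\[
\ket{\Psi_t}=N^{-1/2}\sum_\xi e(\xi\cdot t)\sqrt{\gamma_k(\xi)}\,W_k\ket{\xi},
\]
so the final amplitude on $\ket t$ is $A$. Conversely, let $\Gamma=(M_kM_k^\dagger)^{1/2}$, whose trace is $NA$. Inverting $\Gamma$ on its support, we have $\bra{\Psi_t}\Gamma^{-1}\ket{\Psi_t}=A$, and so $\ket{\Psi_t}\bra{\Psi_t}\preceq A\Gamma$. Any measurement $\{E_t\}$ thus has average success probability at most $\frac AN\sum_t\mathrm{tr}(E_t\Gamma)=A^2$.
\end{proof}

Lemma~\ref{lem:count} gives $\gamma_1(\xi)\le4/(q\alpha)\le6$ for $\xi\ne0$. Put $u(d)=c(d)-\alpha$. The sum $\sum_du(d)e(\xi\cdot d)$ equals $\gamma_1(\xi)$ for $\xi\neq0$ and vanishes for $\xi=0$. By Parseval's identity,
\begin{equation}\label{eq:u}
\sum_du(d)^2\le6\,\E\gamma_1=6.
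\end{equation}

\begin{Lemma}\label{lem:err}
For $k\ge2$,
\[
\Omega\big(\min\{\beta_k,N\beta_k^2\}\big)\le1-P_k\le\min\{37\kappa^k,N\kappa^{2k}\}.
\]
In particular, $1-P_k=\Theta(q^{-k})$ for $2\le k\le n$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:pgm}, $1-P_k$ is the variance of $\sqrt{\gamma_k}$. It is therefore at most $\E(\sqrt{\gamma_k}-b)^2$ for every $b$. Taking $b=1$ gives
\[
1-P_k\le\E(\gamma_k-1)^2=\sum_{d\ne0}c(d)^{2k}\le N\kappa^{2k}.
\]
Next take $b=\sqrt{1-\beta_k}$, so that $b^2\ge3/4$. Since $\gamma_k(0)=1+(N-1)\beta_k$, the point $\xi=0$ contributes at most $(\gamma_k(0)-b^2)/N=\beta_k$. For $\xi\ne0$ we have
\[
(\sqrt{\gamma_k(\xi)}-b)^2\le\tfrac43(\gamma_k(\xi)-b^2)^2,\qquad
\gamma_k(\xi)-b^2=\sum_{d\ne0}(c(d)^k-\beta_k)e(\xi\cdot d).
\]
A sum of squared deviations is smallest about the mean. Using this twice, together with Eq.~\eqref{eq:u},
\[
\sum_{d\ne0}(c(d)^k-\beta_k)^2\le\sum_{d\ne0}(c(d)^k-\beta_1^k)^2\le k^2\kappa^{2k-2}\sum_{d\ne0}(c(d)-\beta_1)^2\le6k^2\kappa^{2k-2}.
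\]
Parseval's identity now yields $1-P_k\le\kappa^k(1+8k^2\kappa^{k-2})$. This is at most $37\kappa^k$ because $\kappa\le1/2$.

For the lower bound, keep only the term $\xi=0$ of the variance. With $y=(N-1)\beta_k$, and since $\E\sqrt{\gamma_k}\le1$, this term is at least $(\sqrt{1+y}-1)^2/N\ge\min\{y,y^2\}/(6N)$. The last assertion follows from $\beta_k\ge\beta_1^k$ and Lemma~\ref{lem:count}(iii).
\end{proof}

\subsection{Lower bound on the singular values}

The numbers $\gamma_1(\xi)$ can be small or zero. With a second sample they are bounded away from zero once $N$ is large.

\begin{Lemma}\label{lem:gap}
For $\xi\neq0$,
\begin{equation}\label{eq:g2}
\big|\gamma_2(\xi)-(1-\alpha)^2-2\alpha\gamma_1(\xi)\big|\le9N^{-1/6}.
\end{equation}
There is an absolute constant $\gamma_*>0$ such that, for all $k\ge2$, every nonzero $\gamma_k(\xi)$ is at least $\gamma_*$.
\end{Lemma}
\begin{proof}
Substituting $c=\alpha+u$ in Eq.~\eqref{eq:gamma} shows that the quantity to be bounded is $R(\xi)=\sum_{d\ne0}u(d)^2e(\xi\cdot d)$. By Lemma~\ref{lem:count}(i),
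\[
|q^{n-2}/s-\alpha|=|q^{2n-2}-s^2|/(sN)\le\theta/s.
\]
So Lemma~\ref{lem:count}(ii) gives $|u(d)|\le2\theta/s\le3\theta q^{1-n}$ for $d\neq0$.

The function $R$ is invariant under the orthogonal group of $l$, which is transitive on each $T_a$ by Witt's theorem. Parseval's identity and Eq.~\eqref{eq:u} therefore give
\[
\tfrac23q^{n-1}R(\xi)^2\le N\sum_{d\ne0}u(d)^4\le54N\theta^2q^{2-2n}.
\]
Thus $R(\xi)^2\le81\theta^2q^{3-2n}$. This equals $81/q$ for $n=2$ and is at most $81q^{2-n}$ for $n\ge3$, which proves Eq.~\eqref{eq:g2}.

As $N\to\infty$ we have $\alpha\le1/3+o(1)$, and always $\gamma_2(0)\ge1$. So for large $N$, $\gamma_2\ge1/3$ everywhere. The same then holds for $\gamma_k$, which is the convolution of $\gamma_2$ with a probability distribution. For each of the finitely many remaining triples $(q,n,r)$, we have $|\gamma_k-1|\le N2^{-k}$. Hence only finitely many values of $\gamma_k$ lie below $1/3$, and $\gamma_*$ exists.
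\end{proof}

\subsection{Implementing the measurement}

An \emph{encoding} of a linear map $A$ with \emph{scale} $\Lambda$ is a polynomial-size circuit that acts as $A/\Lambda$ when designated input ancillas are set to $\ket0$ and designated output ancillas are projected onto $\ket0$. A vector is regarded as a map from $\mathbb C$. Scales multiply under composition, add under sums, and can be increased at will~\cite{GSLW}. A diagonal map whose entries are efficiently computable and bounded by $1$ has scale $1$.

We treat Fourier transforms over finite abelian groups~\cite{Kitaev} and rotations by computable angles as exact. Each can be approximated within $\eta$ at cost polynomial in the register size and $\log(1/\eta)$, and the errors add. We also find a nonsquare of $\F_q$ by random trials at the outset. Square roots can then be computed deterministically in polynomial time by the Tonelli--Shanks algorithm.

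We use singular vector transformation in the following form, obtained by applying an odd polynomial approximation of the sign function to the singular values.

\begin{Lemma}[Gily\'en, Su, Low and Wiebe~\cite{GSLW}]\label{lem:svt}
Suppose $U$ encodes $A$ with scale $\Lambda$, and every nonzero singular value of $A$ is at least $\sigma$. Let $W$ be the partial isometry in the polar decomposition of $A$. Then $O((\Lambda/\sigma)\log(1/\eta))$ uses of $U$, $U^\dagger$ and phase gates on the ancillas encode, with scale $1$, a map within $\eta$ of $W$ in operator norm.
\end{Lemma}
The required phases are computable in polynomial time~\cite{Haah}.

\begin{Lemma}\label{lem:quad}
Let $H\subseteq\F_q^n$ be an affine subspace of dimension $j$ such that $l$ does not vanish identically on its direction space. Given $H$ and $a$, possibly in control registers, the vector $\sum_{\xi\in H,\,l(\xi)=a}\ket\xi$ has an encoding with scale $\sqrt{2q^{j-1}}$.
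\end{Lemma}
\begin{proof}
Among the vectors of a basis of the direction space and their pairwise sums, find one, $v$, with $l(v)\ne0$. On each of the $q^{j-1}$ lines of $H$ parallel to $v$, the equation $l=a$ has degree two. We can compute its distinct roots and order them lexicographically.

Prepare the uniform superposition over pairs consisting of such a line and an index $i\in\{1,2\}$. Raise a flag if the line has no $i$-th root. Otherwise write down that root and erase the pair, which can be computed from the root.
\end{proof}

By Lemmas~\ref{lem:svt} and~\ref{lem:quad} with $H=\F_q^n$, we can prepare $\ket S$, and hence $\ket\varphi=\mathcal F\ket S$, with scale $1$ to any precision.

We next need the explicit form of $\varphi$, as in~\cite{MMST}. Write the indicator of $S$ as $q^{-1}\sum_\lambda e(\lambda(l(x)-r))$. For $\lambda\ne0$, complete the square and substitute $\mu=-1/(4\lambda)$. This gives
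\begin{equation}\label{eq:f}
\varphi(\xi)=\rho\,\mathbf 1_{\xi=0}+N^{-1/2}f(l(\xi)),\qquad f(a)=\rho\sum_{\mu\ne0}h(\mu)e(a\mu),
\end{equation}
where
\[
\rho=\frac1{q\sqrt\alpha},\qquad h(\mu)=\Big(\frac{g\,\chi(-\mu)}{\sqrt q}\Big)^{n}e\Big(\frac r{4\mu}\Big),\qquad g=\sum_{y\in\F_q}e(y^2).
\]
Here $g/\sqrt q$ is an explicitly known fourth root of unity~\cite[Theorem 5.15]{LN}. So $h$ has modulus one and is efficiently computable. Also $q\rho^2\le3/2$.

The following lemma is the key step.

\begin{Lemma}\label{lem:two}
The map $M_2^\circ=M_2(I-\ket0\bra0)$ has an encoding with scale $O(1)$.
\end{Lemma}
\begin{proof}
Put $F(\zeta,a,b)=\{\xi: l(\xi)=a,\ l(\zeta-\xi)=b\}$. For $\zeta\ne0$, Eq.~\eqref{eq:f} gives
\[
M_2\ket\zeta=\rho f(l(\zeta))\big(\ket{0,\zeta}+\ket{\zeta,0}\big)+\frac1{\sqrt N}\sum_{a,b\in\F_q}f(a)f(b)\sum_{\xi\in F(\zeta,a,b)}\ket{\xi,\zeta-\xi}.
\]
We flag the input $\zeta=0$ and encode the two terms separately. Multiplication by $\rho f(l(\zeta))$ is $\rho^2$ times a sum of $q-1$ computable phases. A uniform superposition over $\mu\neq0$ therefore encodes the first term with scale $2\rho^2(q-1)\le3$.

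For the second term, prepare $\sum_{\mu\ne0}h(\mu)\ket\mu$ and apply the Fourier transform of $\F_q$. This encodes $\sum_af(a)\ket a$ with scale $\rho\sqrt{q(q-1)}$. Do this twice, obtaining registers $a$ and $b$.

The set $F(\zeta,a,b)$ consists of the solutions of $l(\xi)=a$ in the hyperplane
\begin{equation}\label{eq:hyp}
2\zeta\cdot\xi=l(\zeta)+a-b .
\end{equation}
A subspace on which $l$ vanishes is contained in its own orthogonal complement. So $l$ does not vanish identically on $\zeta^\perp$, unless $n=2$ and $l(\zeta)=0$. Outside that case, apply Lemma~\ref{lem:quad} controlled on $\zeta,a,b$. Then write down $\zeta-\xi$ and erase $\zeta,a,b$, which are functions of the output pair. The resulting scale is
\[
N^{-1/2}\cdot\rho^2q(q-1)\cdot\sqrt{2q^{n-2}}=\sqrt2\,\rho^2(q-1)\le3 .
\]

Finally let $n=2$ and $l(\zeta)=0$. The line~\eqref{eq:hyp} is parallel to $\zeta$, and on it $l(\xi+y\zeta)=l(\xi)+y(a-b)$. If $a\ne b$, then $F(\zeta,a,b)$ is a single computable point, and we proceed as before. If $a=b$, the line is $\F_q\zeta$, so only $a=b=0$ contributes. Since $f(0)^2=\rho^2$, that contribution is $q^{-1}\rho^2\sum_y\ket{y\zeta,(1-y)\zeta}$. We add it as a separate term of scale at most $1$.
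\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impl}]
For $i<j$, let $B_{ij}$ be $M_k$ followed by the projection onto the tuples with $\xi_i+\xi_j\ne0$. To encode $B_{ij}$, prepare $\ket\varphi$ in each of the other $k-2$ registers, subtract their contents from the input, and apply $M_2^\circ$ to the difference. The scale is $O(1)$.

Let $\Pi_{ij}$ project onto the tuples for which $(i,j)$ is the lexicographically first pair with nonzero sum. Because $q$ is odd, the tuples with no such pair are $(0,\dots,0)$ if $k\ge3$, and the pairs $(\xi,-\xi)$ if $k=2$. They all have total sum zero, so
\[
M_k=\sum_{i<j}\Pi_{ij}B_{ij}+\ket z\bra0,\qquad
\ket z=\begin{cases}\sqrt{N\alpha^k}\,\ket{0,\dots,0},&k\ge3,\\[2pt] \sqrt N\sum_\xi\varphi(\xi)^2\ket{\xi,-\xi},&k=2.\end{cases}
\]

Put $\Lambda_0=\max\{1,\sqrt{N\alpha^k}\}$. The vector $\ket z$ has an encoding with scale $O(\Lambda_0)$. This is immediate for $k\ge3$. For $k=2$, use
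\[
\sqrt N\sum_\xi\varphi(\xi)^2\ket\xi=\mathcal F\Big(\ket0+\sum_{d\ne0}c(d)\ket d\Big).
\]
The function $c$ is computable, so a uniform superposition followed by a diagonal map encodes the last sum. The total scale is $1+\kappa\sqrt N=O(\Lambda_0)$.

Let $D$ divide $\ket0$ by $\Lambda_0$ and fix the other basis vectors. Then $M_kD$ has an encoding with scale $O(k^2)$. Rescaling one of the orthogonal columns does not change the polar partial isometry, which is still $W_k$. Eq.~\eqref{eq:gamma} gives $\gamma_k(0)\ge\Lambda_0^2$. By Lemma~\ref{lem:gap}, every nonzero singular value of $M_kD$ is thus at least $\min\{1,\sqrt{\gamma_*}\}$.

Lemma~\ref{lem:svt} now encodes $W_k$ with scale $1$ and error $\eta$, using $O(k^2\log(1/\eta))$ calls. We run this circuit backwards as step 2. With all subroutines made sufficiently precise, the amplitude of the outcome $t$ with all ancillas zero is within $O(\eta)$ of $\sqrt{P_k}$. Taking $\eta$ to be a small multiple of $\delta$ completes the proof.
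\end{proof}

\subsection{Finishing the proofs of Theorems~\ref{thm:main} and~\ref{thm:eps}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Apply Theorem~\ref{thm:impl} with $k=2$ and $\delta=q^{-2}/100$. Lemma~\ref{lem:err} gives the error $O(q^{-2})$ and its optimality.

As $N\to\infty$, we have $q\alpha\to1$ and $0\le\gamma_1(\xi)\le4+o(1)$ for $\xi\neq0$. Also $\E[\gamma_1\mathbf 1_{\xi\ne0}]=1-\alpha$. Bound the concave function $y\mapsto\sqrt{(1-\alpha)^2+2\alpha y}$ from below by its chord on this range. Eq.~\eqref{eq:g2} then gives
\[
\sqrt{P_2}\ge(1-\alpha)\Big(1+\frac{\sqrt{(1-\alpha)^2+8\alpha}-(1-\alpha)}4\Big)-o(1).
\]
The main term exceeds $0.849$ at $\alpha=1/3$, exceeds $0.93$ at $\alpha=1/5$, and is at least $6/7$ for $\alpha\le1/7$. So $P_2\ge0.72-o(1)$, and the error is below $1/3$ for all large $N$.

(b) The point $\xi=0$ contributes $\sqrt s/N=o(1)$ to $\E\sqrt{\gamma_1}$. Elsewhere $\sqrt{\gamma_1(\xi)}=|f(l(\xi))|$.

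For odd $n$ and $a\ne0$, the substitution $\mu\mapsto r/(4a\mu)$ in Eq.~\eqref{eq:f} gives $f(a)=\chi(ar)f(a)$. So $f$ vanishes at $(q-1)/2$ nonzero values of $a$, and the support of $\gamma_1$ has density at most $(q+1)/(2q)+o(1)$. By the Cauchy--Schwarz inequality,
\[
P_1\le(1-\alpha)\frac{q+1}{2q}+o(1)\le\frac12+o(1).
\]

For even $n$ and $a\neq0$, we have $|f(a)|=\rho|\mathrm{Kl}(ar/4)|$, where $\mathrm{Kl}(a)=\sum_{\mu\ne0}e(\mu+a/\mu)$. Katz~\cite[Chapter 13]{Katz} proved that, as $q\to\infty$, the numbers $\mathrm{Kl}(a)/\sqrt q$ with $a\ne0$ become equidistributed for the measure $\frac1{2\pi}\sqrt{4-y^2}\,dy$ on $[-2,2]$. The mean of $|y|$ under this measure is $8/(3\pi)$. Moreover $\rho\sqrt q=1+O(1/q)$, the function $f$ is bounded, and $l(\xi)$ is within $O(1/q)$ of uniform on $\F_q\setminus\{0\}$ in total variation. Hence $\sqrt{P_1}\to8/(3\pi)$.

(c) This follows from Theorem~\ref{thm:cl}, since $N\kappa^{n+1}=O(1/q)$.
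\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Write $X\asymp Y$ if $\kappa^C\le X/Y\le\kappa^{-C}$ for an absolute constant $C$. By Lemma~\ref{lem:count}(iii), positive constants and $q$ are $\asymp1$, and $N\asymp\kappa^{-n}$. Note that $\varepsilon=\kappa^L$.

The value $\kappa$ is attained on a whole set $T_a$, so $\frac2{3q}\kappa^k\le\beta_k\le\kappa^k$. Lemma~\ref{lem:err} then gives
\[
1-P_k\asymp\kappa^{\max\{k,\,2k-n\}}\qquad(k\ge2).
\]
The exponent is at least $L$ exactly when $k\ge\min\{L,(n+L)/2\}$, which proves the quantum formula. For the time bound, take $O(1)$ more samples so that $1-P_k\le\varepsilon/2$, and use Theorem~\ref{thm:impl} with $\delta=\varepsilon/2$.

Classically, Theorem~\ref{thm:cl} gives $1-C_k\asymp\kappa^{k-n}$ for $k\ge n$. This proves the upper bound, and the lower bound for algorithms with $k\ge n$. If some $k<n$ achieves error $\varepsilon$, then so do $n$ samples, whence $L=O(1)$. In that case $2/3\le C_k=O(q^{k-n})$ forces $k\ge n-O(1)$.
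\end{proof}

\section{Conclusion}

Over large fields and at small constant error, sphere center finding takes exactly two quantum samples and exactly $n+1$ classical ones. Both complexities are now known up to an additive constant for every odd $q$, every $n\ge2$ and every error at most $1/3$, and the quantum optimum is reached in polynomial time. Our implementation needs at least two samples. In even dimension and for large $q$, one sample already succeeds with probability about $0.72$. We do not know whether this can be achieved in time polynomial in $\log q$.

\appendix
\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

By~\cite[Theorems 6.26 and 6.27]{LN}, a nondegenerate quadratic form of determinant $\Delta$ in $j$ variables takes the value $b$ at exactly
\begin{equation}\label{eq:LN}
q^{j-1}+\begin{cases}\chi\big((-1)^{(j-1)/2}b\Delta\big)\,q^{(j-1)/2},&j\text{ odd},\\[2pt] (q\mathbf 1_{b=0}-1)\,\chi\big((-1)^{j/2}\Delta\big)\,q^{(j-2)/2},&j\text{ even}\end{cases}
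\end{equation}
points. The formula remains true for $j=0$ with $\Delta=1$. For a fuller account of sphere intersections, see~\cite{KLXY}.

(i) Take $j=n$. For $a\ne0$, the size of $T_a$ differs from $q^{n-1}$ by at most $\theta\le q^{n-1}/3$. The set $T_0$ has $q^{n-1}-1$ elements for odd $n$, and $0$ or $2q-2$ elements for $n=2$. For even $n\ge4$, its size differs from $q^{n-1}$ by at most $q^{n/2}\le q^{n-1}/3$.

(ii) Let $d\in T_a$. We count the $x$ with $l(x)=r$ and $2d\cdot x=a$. If $a\ne0$, these are the points $d/2+y$ with $y\in d^\perp$ and $l(y)=r-a/4$. The form on $d^\perp$ has dimension $n-1$ and determinant $a$, up to squares. If $a=0$, the count is $q$ times the number of solutions of $l=r$ in $d^\perp/\F_qd$. That space has dimension $n-2$ and determinant $-1$, up to squares. In both cases Eq.~\eqref{eq:LN} gives an explicit count that depends only on $a$ and is within $\theta$ of $q^{n-2}$.

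(iii) Since $\sum_dc(d)=s$, we have $\beta_1=(s-1)/(N-1)\le\min\{\alpha,\kappa\}$. By (i) and (ii), each of $q\alpha$, $q\beta_1$, $q\kappa$ therefore lies between
\[
1-2\theta q^{1-n}\qquad\text{and}\qquad\frac{1+\theta q^{2-n}}{1-\theta q^{1-n}}.
\]
The stated estimates follow from $\theta q^{2-n}\le\min\{1,3^{(3-n)/2}\}$.

The same upper bound gives $\kappa\le1/(q-1)$ for $n\ge4$, and $\kappa\le2/(q-1)$ for $n\le3$. So $\kappa\le1/2$ unless $q=3$ and $n\le3$. For $q=3$, the cases $n=2$ and $(n,r)=(3,2)$ have $s=4$ and $s=12$, and (ii) bounds the intersections by $2$ and $6$. In the last case $(n,r)=(3,1)$, the sphere consists of the six signed coordinate vectors, and it meets each nonzero translate in at most two points.

(iv) Eq.~\eqref{eq:f} is a direct computation. It shows that the absolute value in question is $q^{(n-2)/2}\big|\sum_{\mu\ne0}\chi(\mu)^ne(l(\xi)\mu+r/(4\mu))\big|$. If $l(\xi)\ne0$, the last sum is a Kloosterman or Sali\'e sum, of modulus at most $2\sqrt q$~\cite{Weil}. If $l(\xi)=0$, it is a Gauss sum, of modulus at most $\sqrt q$. \qed

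\section{Finding the center without knowing the radius}\label{app:radius}

\begin{Theorem}
Let $n\ge3$. Given two quantum samples from a sphere of unknown nonzero radius, one can find its center with error $O(1/q)$ in time $\poly(n,\log q)$.
\end{Theorem}
\begin{proof}
Apply $\mathcal F$ to both samples and measure $a=l(\xi_1)$ and $b=l(\xi_2)$. Each outcome is zero with probability at most $\alpha+6|T_0|/N=O(1/q)$. Suppose both are nonzero. Since $\varphi$ is constant on $T_a$ and on $T_b$, the state is, up to sign,
\[
\frac1{\sqrt{|T_a||T_b|}}\sum_\zeta e(\zeta\cdot t)\sum_{\xi\in F(\zeta,a,b)}\ket{\xi,\zeta-\xi},
\]
which no longer depends on $r$.

Call $\zeta$ good if $y=l(\zeta)$ satisfies $y\ne0$ and $4ay\ne(y+a-b)^2$. This excludes at most three values of $y$, and so $O(N/q)$ vectors. For good $\zeta$, Eq.~\eqref{eq:hyp} shows that $F(\zeta,a,b)$ is a translate of a sphere of nonzero radius $a-(y+a-b)^2/(4y)$ in $\zeta^\perp$. By Eq.~\eqref{eq:LN}, its size is within $q^{n-3}$ of $q^{n-2}$.

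Consider the map sending $\ket\zeta$ to $\sum_{\xi\in F(\zeta,a,b)}\ket{\xi,\zeta-\xi}$ for good $\zeta$, and to zero otherwise. Lemma~\ref{lem:quad} encodes it with scale $\sqrt{2q^{n-2}}$, and its nonzero singular values are at least $(\frac23q^{n-2})^{1/2}$. By Lemma~\ref{lem:svt}, we can apply the adjoint of its polar partial isometry with error $1/q$ in polynomial time. After $\mathcal F^\dagger$, the amplitude on $\ket t$ is, up to sign and that error,
\[
\frac1{\sqrt{N|T_a||T_b|}}\sum_{\zeta\text{ good}}\sqrt{|F(\zeta,a,b)|}=1-O(1/q).\qedhere
\]
\end{proof}

\end{document}
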